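\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
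\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Undecidability for Douglas--Rachford on Finite Sets]{An Undecidability Theorem for the Douglas--Rachford Iteration on Two Finite Sets in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two finite sets, every step of the Douglas--Rachford iteration is one of finitely many translations. Giladi and R\"uffer, following a suggestion of Bauschke, asked for the convergence behavior in this case. We show that it admits no algorithmic description, already in the plane. Let $\K\ne\Q$ be a real number field, such as $\Q(\sqrt2)$. From a counter machine and a rational $\varepsilon>0$ we compute two finite subsets of $\K^2$ that are close to the unit circle and have exactly one common point. If the machine halts, the iteration finds this point from every initial condition, however ties are broken. If it does not halt, the initial conditions from which the iteration can converge fill at most a fraction $\varepsilon$ of the unit disc. Hence, over $\K$, global convergence and the existence of a Lyapunov function are undecidable, and no algorithm approximates the success rate with an error below $1/2$. The restriction on the field is sharp: for rational coordinates, global convergence is decidable in every dimension.
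\end{abstract}

\maketitle

\section{Introduction}

The Douglas--Rachford iteration goes back to~\cite{DR56,LM79}. It searches for a common point of two closed sets using only their nearest point projections. For intersecting convex sets in $\R^d$ it converges from every initial condition. It is also a successful heuristic for combinatorial problems~\cite{ERT07}, where the constraints are discrete and the convex theory does not apply.

Local convergence for non-convex sets is known under regularity and transversality assumptions~\cite{HL13,Pha16}, and near suitable fixed points for finite unions of convex sets~\cite{BN14}. Global results concern particular geometries, and several of them rest on Lyapunov functions. Benoist~\cite{Ben15} found such a function for a sphere and a line, and Dao and Tam~\cite{DT19} extended the construction to a class of graphs of functions. Giladi and R\"uffer~\cite{GR17} treated a union of two lines and a third line, under a condition on the angles, by multiplying powers of two local Lyapunov functions. The case where one set is finite and the other is a half-space or a hyperplane is studied in~\cite{ABT16,BD17,BDL19}. In particular, Bauschke, Dao and Lindstrom~\cite{BDL19} show that for a hyperplane and two points on opposite sides of it, the iteration is eventually periodic exactly when the distances of the points to the hyperplane have a rational ratio.

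The case of two finite sets is posed as an open problem in~\cite[Section~6]{GR17}, where it is attributed to Bauschke. It is proposed there as a simple model which, once understood, could serve to approximate general non-convex sets. The same section suggests using Lyapunov functions to estimate regions of attraction, and through them the success rate of the algorithm.

In this paper we show that for two finite sets in the plane with algebraic coordinates, no computable criterion decides global convergence, and the success rate cannot be estimated even roughly. The main result is Theorem~\ref{thm:main}. Over any real number field other than $\Q$, it shows that no algorithm can distinguish between the following two kinds of instances, both with exactly one feasible point. In the first kind, the iteration succeeds from every point of the plane. In the second, it fails from all but an arbitrarily small fraction of the unit disc, around whose boundary the two sets lie. Over $\Q$ global convergence is decidable (Proposition~\ref{prop:rational}), so we obtain a classification by coefficient field in every dimension $d\ge2$.

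The closest earlier undecidability results concern piecewise affine maps. Moore~\cite{Moo90} simulated Turing machines by such maps of the plane, and Blondel et al.~\cite{BBKPT01} proved that their global convergence and mortality are undecidable. These constructions have rational coefficients, and they access stored data by expanding and contracting coordinates. Neither feature is available here. The rational case is decidable, and the operator is a piecewise isometry, a class of maps with zero topological entropy~\cite{Buz01}.

Our proof has two parts. First we build a program with two real registers that can only add constants and test signs. The program runs a given machine for a limited time. In the small digits of the same two registers it also simulates a copy of itself with a longer time limit. Irrationality is what makes it possible to reach ever smaller digits by additions. Nested computations as a way of controlling all initial configurations go back to Hooper~\cite{Hoo66}, and the idea of self-simulation is taken from G\'acs~\cite{Gac01} and from Durand, Romashchenko and Shen~\cite{DRS12}. In the second part we realize this program as the Douglas--Rachford iteration of two perturbed regular polygons, viewed as sets of vertices. The perturbation creates no other non-convergent behavior anywhere in the plane, and it steers most of the unit disc to the start of the program.

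Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:machines} recalls two facts about counter machines. Section~\ref{sec:DR} defines the iteration, its success rate and its Lyapunov functions. The results are in Section~\ref{sec:main}, with two proofs deferred to the appendices. Open problems and conclusions follow in Sections~\ref{sec:open} and~\ref{sec:concl}.

\section{Notation}\label{sec:notation}

We write $\R_+\coloneqq[0,\infty[$ and $\Z_+\coloneqq\{0,1,2,\dots\}$. Vectors are set in bold, and $\e_1,\e_2$ is the standard basis of $\R^2$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\angle(\x,\y)\in[0,\pi]$ is the angle between two non-zero vectors. A \emph{real number field} is a subfield $\K\subset\R$ of finite degree over $\Q$. Its elements are given to algorithms by their rational coordinates in a fixed basis, so that arithmetic and comparisons are exact.

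\section{The Role of Counter Machines}\label{sec:machines}

A \emph{counter machine} has finitely many counters with values in $\Z_+$ and a finite program. An instruction either increases a counter by one, or tests a counter and decreases it by one if it is positive, or halts. The next instruction may depend on the outcome of the test. We say that the machine \emph{halts} if it does so when started at its first instruction with all counters zero.

\begin{theorem}[Minsky~\cite{Min67}]\label{thm:minsky}
No algorithm decides whether a given two-counter machine halts.
\end{theorem}

Global convergence concerns all initial conditions, so we also need a stronger notion. A counter machine is \emph{mortal} if it reaches a halt instruction from every instruction and for all values of the counters.

\begin{lemma}\label{lem:loop}
Every primitive recursive function is computed by a mortal counter machine.
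\end{lemma}

\begin{proof}
By~\cite{MR67}, the function is computed by a program made of increments, resets, copies and nested loops, where the number of passes of each loop is fixed on entry. Implement each loop with a private counter that is decreased once per pass and is not touched by the body. Induction on the depth of nesting shows that every loop is left after finitely many steps, from any configuration.
\end{proof}

\section{The Douglas--Rachford Iteration}\label{sec:DR}

Let $A,B\subset\R^d$ be finite and non-empty, and let $P_A\x$ be the set of points of $A$ nearest to $\x$. With $R_A\coloneqq2P_A-I$, the Douglas--Rachford operator $T_{A,B}\coloneqq\frac12(I+R_BR_A)$ is
\begin{equation}\label{eq:T}
T_{A,B}\,\x=\{\x+\bb-\ba\colon \ba\in P_A\x,\ \bb\in P_B(2\ba-\x)\}.
\end{equation}
A \emph{solution} is a sequence with $\x_{n+1}\in T_{A,B}\,\x_n$ for all $n\in\Z_+$. We fix a choice of $\ba$ and $\bb$ for each step and say that the step \emph{uses} $\ba$. Expanding squares shows that
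\begin{equation}\label{eq:b}
2\ip{\x}{\bb-\bb'}\le4\ip{\ba}{\bb-\bb'}+\|\bb'\|^2-\|\bb\|^2\qquad\text{for all }\bb'\in B.
\end{equation}

The steps lie in the finite set $B-A$, so a solution converges if and only if it is eventually constant. At a zero step we have $\ba=\bb\in A\cap B$, and the feasibility problem is solved. Deleting the zero steps from a non-convergent solution gives another solution.

\begin{definition}\label{def:notions}
The iteration is \emph{globally convergent} if every solution converges. For $d=2$, its \emph{success rate} is the proportion, by area, of points of the unit disc from which at least one solution converges. A \emph{Lyapunov function} is a continuous $V\colon\R^d\to\R_+$ such that
\begin{equation}\label{eq:lyap}
V(\y)\le V(\x)-1\qquad\text{for all }\x\in\R^d\text{ and }\y\in T_{A,B}\,\x\setminus\{\x\}.
\end{equation}
\end{definition}

Condition~\eqref{eq:lyap} says that $e^V$ decays by a fixed factor, as in~\cite{GR17}, at every step that does not solve the problem. It clearly implies global convergence.

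\section{Deciding Convergence for Two Finite Sets}\label{sec:main}

\subsection{Douglas--Rachford Iteration for Rational Points}

We begin with the case in which an algorithm exists. The boundedness argument in the proof is a variant of the perceptron boundedness theorem of Block and Levin~\cite{BL70}.

\begin{proposition}\label{prop:rational}
There is an algorithm that decides, given $d$ and finite non-empty sets $A,B\subset\Q^d$, whether the iteration is globally convergent.
\end{proposition}

\begin{proof}
If $A\cap B=\emptyset$, no solution converges. So assume $0\in F\coloneqq B-A$. Adding~\eqref{eq:b} to the inequality $2\ip{\x}{\ba'-\ba}\le\|\ba'\|^2-\|\ba\|^2$, valid for all $\ba'\in A$, gives a computable $C>0$ with
\begin{equation}\label{eq:greedy}
\|\y\|^2-\|\x\|^2\le2\min_{\bg\in F}\ip{\x}{\bg}+C\le C\qquad\text{for }\y\in T_{A,B}\,\x.
\end{equation}
Only finitely many subspaces $U$ are generated, as convex cones, by subsets of $F$. We can therefore compute $L$ such that the middle expression in~\eqref{eq:greedy} is at most $-1$ whenever $\|P_U\x\|\ge L$ for one of them. Put $L'\coloneqq L+\max_{\bg\in F}\|\bg\|$.

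Take a non-convergent solution. Delete its zero steps and an initial segment, so that each element of its set $G$ of steps occurs infinitely often. Let $U$ be the largest subspace in the convex cone generated by $G$. Then $U$ is an exposed face of this cone. Hence it is generated by $G\cap U$, and there is $\bu\perp U$ with $\ip{\bu}{\bg}\ge1$ for all $\bg\in G\setminus U$. Consider
\[
\Phi(\x)\coloneqq\|\x-P_U\x\|^2+\max\{\|P_U\x\|,L'\}^2.
\]
A step in $U$ does not increase $\Phi$, and any other step increases it by at most $C+L'^2$. So $\Phi$ grows at most linearly in the number $k$ of steps outside $U$. But $\ip{\bu}{\x_n}\ge\ip{\bu}{\x_0}+k$, which forces quadratic growth. Thus $k$ is bounded, and $G\subset U$.

It follows that $\x_n\in\x_0+U$ for all $n$, and that $\|P_U\x_n\|\le L'$ eventually. If $D$ is a common denominator for $F$, some point then repeats within $(2DL'+1)^d$ steps. So global convergence fails if and only if there is a cycle of non-zero steps of at most this length. For each of the finitely many candidate sequences of pairs $(\ba,\bb)$, the existence of such a cycle is a system of rational linear equations and inequalities in its initial point.
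\end{proof}

\subsection{Douglas--Rachford Iteration for Algebraic Points}

The following model links counter machines to the operator~\eqref{eq:T}.

\begin{definition}
A \emph{translation machine} over $\K$ has states $0,1,\dots,N$ and two real registers $\br=(r_1,r_2)$. Each state $q\ne0$ has a \emph{type} $i(q)\in\{1,2\}$, an increment $\xi(q)\in\K$ and two successors $q^+,q^-$. The move
\[
(q,\br)\longrightarrow\big(q^\pm,\ \br+\xi(q)\e_{i(q)}\big)
\]
is allowed if $\pm r_{i(q)}\ge0$. No move leaves the \emph{stop state} $0$. A \emph{run} is a finite or infinite sequence of moves. It is \emph{initialized} if it starts from some $(1,\br)$ with $\|\br\|_\infty\le1$.
\end{definition}

Both moves are allowed when $r_{i(q)}=0$. This corresponds to a tie between nearest points.

\begin{proposition}\label{prop:machine}
Let $\K\ne\Q$ be a real number field. From a two-counter machine $\M$ one can compute a translation machine $\cP$ over $\K$ and a number $R\ge1$ with the following properties.
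\begin{enumerate}
\item[(i)] Along every initialized run, $\|\br\|_\infty\le R$.
\item[(ii)] If $\M$ does not halt, no initialized run reaches the stop state.
\item[(iii)] If $\M$ halts, there is no infinite run from any state and any $\br\in\R^2$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:machine}. We now state the main result.

\begin{theorem}\label{thm:main}
Let $\K\ne\Q$ be a real number field. From a two-counter machine $\M$ and a rational $\varepsilon\in\,]0,1[$ one can compute finite sets $A\subset\Q^2$ and $B\subset\K^2$, both within Hausdorff distance $\varepsilon$ of the unit circle, such that $A\cap B$ is a single point $\p$ and the following hold.
\begin{enumerate}
\item[(i)] If $\M$ halts, then every solution, from every $\x_0\in\R^2$, is eventually constant, with $\p\in P_A\x_n$ for all large $n$.
\item[(ii)] If $\M$ does not halt, then for all $\x_0$ in the unit disc outside a set of area at most $\pi\varepsilon$, every solution from $\x_0$ satisfies $\p\notin P_A\x_n$ for all $n$. In particular, the success rate is at most $\varepsilon$.
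\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cP$ and $R$ be given by Proposition~\ref{prop:machine}. Inserting states with zero increment and equal successors does not affect its conclusions. So we may assume that state $1$ has type $1$, that types alternate along every run, and that the stop state is entered only from states of type~$2$.

\subsubsection*{Step 1: the two sets}
Put $h\coloneqq10^{-4}/(N+1)$ and
\[
\bt_1^\pm\coloneqq(2,\,-1\pm h/4),\qquad \bt_2^\pm\coloneqq(-5\pm h/4,\,-2).
\]
For $q\ne0$ define
\[
\bc_q\coloneqq\begin{cases}(0,\,3+qh)&\text{if }i(q)=1,\\(3+qh,\,0)&\text{if }i(q)=2,\end{cases}
\qquad \bd_q^\pm\coloneqq\bc_q+\bt_{i(q)}^\pm.
\]
Note that coordinate $i(q)$ of $\bc_q$ is zero. The directions of $\e_2$, $\e_1$, $-\e_1$, $(-1,-1)$ and the vectors $\bd_q^\pm$ are pairwise distinct. We call them the \emph{marked directions}. Let $\mu\le h$ be the least angle between two of them. Choose positive parameters, in this order, with
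\begin{gather*}
\eta\le\frac{\varepsilon\mu}{1000},\qquad \gamma\le\frac{\eta}{10},\qquad \delta\le\frac{\gamma}{10\,(R+\max_q|\xi(q)|)},\\
\rho\le\frac{\varepsilon\gamma^2}{10^4},\qquad \kappa\le\frac{\delta\rho\gamma^2}{10},\qquad \nu\le\frac{\kappa\gamma}{10},
\end{gather*}
where $\pi/(2\gamma)$ is an integer and $\cos\eta,\delta,\rho,\kappa,\nu$ are rational.

Consider the regular polygon inscribed in the unit circle with vertices at the angles $(k+\frac12)\gamma$, $k\in\Z$. Move each vertex by at most $\rho$ to a rational point of the circle, keeping the symmetry in both coordinate axes. Call the resulting set $A^\circ$. Let $\p$ and $\bs$ be points of $A^\circ$ closest to the directions $-\e_1$ and $(-1,-1)$, respectively. Put
\[
\ba_*\coloneqq(1-\kappa)\bs,\qquad A\coloneqq(A^\circ\setminus\{\bs\})\cup\{\ba_*\},\qquad \bc_0\coloneqq3\p.
\]
The following points of $A$ are called \emph{active}, and each is assigned a vector $\bt(\ba)$.
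\begin{itemize}
\item The \emph{test points} of type $i$ are those within angle $\eta$ of $\e_{3-i}$. For them $\bt(\ba)\coloneqq\bt_i^\pm$, where $\pm$ is the sign of the $i$th coordinate of $\ba$.
\item The \emph{update points} of $(q,\pm)$ are those within angle $\eta$ of $\bd_q^\pm$. For them
\[
\bt(\ba)\coloneqq\bc_{q^\pm}-\bd_q^\pm+\delta\,\xi(q)\,\e_{i(q)}.
\]
\item The \emph{start point} is $\ba_*$, with $\bt(\ba_*)\coloneqq\bc_1$.
\end{itemize}
The remaining points other than $\p$ are called \emph{idle}. For an idle point $\ba$, let $\ba^\perp$ be the unit tangent to the circle at $\ba$ that points away from a nearest non-idle point. Finally, define
\[
\bv(\ba)\coloneqq\begin{cases}\rho\,\bt(\ba)&\text{if $\ba$ is active},\\ \nu(\ba^\perp-\ba)&\text{if $\ba$ is idle},\\ 0&\text{if }\ba=\p,\end{cases}
\qquad B\coloneqq\{\ba+\bv(\ba)\colon\ba\in A\}.
\]
We have $\|\bv(\ba)\|\le6\rho$, and $\bv(\ba)=0$ only for $\ba=\p$. Distinct points of $A$ are more than $6\rho$ apart, so $A\cap B=\{\p\}$. The assertions on the coordinates and on the Hausdorff distance are clear. We write $\bar\ba$ for the vertex of the regular polygon that gave rise to $\ba$. It is within $2\rho$ of $\ba$ and within $8\rho$ of $\ba+\bv(\ba)$. Distinct vertices have squared distance at least $\gamma^2/2$.

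\subsubsection*{Step 2: the projection onto $A$}
If $\|\x\|<\kappa/2$, then $P_A\x=\{\ba_*\}$ by the triangle inequality. Moreover,
\begin{equation}\label{eq:angle}
\ba\in P_A\x\ \Longrightarrow\ \angle(\ba,\x)\le2\gamma,\qquad\text{unless }\ba=\ba_*\text{ and }\|\x\|<\delta\rho.
\end{equation}
For $\ba\ne\ba_*$ this holds because the angular gaps of $A^\circ\setminus\{\bs\}$ are at most $3\gamma$. Now let $\ba=\ba_*$, $\|\x\|\ge\delta\rho$ and $\bu\coloneqq\x/\|\x\|$. Comparing distances gives $\ip{\bu}{\ba'-\bs}\le\kappa/\|\x\|+\kappa\le\gamma^2/5$ for all $\ba'\in A^\circ$. If $\angle(\bs,\bu)>2\gamma$, then a point $\ba'$ within angle $\gamma$ of $\bu$ violates this, since $\cos\gamma-\cos2\gamma\ge\gamma^2$.

Suppose that $\ba\in P_A(\rho\y)$ is active. By~\eqref{eq:angle}, either $\|\y\|<\delta$, or $\y$ is within angle $2\eta$ of the marked direction of $\ba$. In the latter case $\y$ is within angle $10^{-3}$ of the ray listed in Table~\ref{tab}. Also, $\bt(\ba)$ is within $10^{-3}$ of the listed vector. Each listed vector has norm at most $\sqrt{29}$ and component at most $-1/\sqrt2$ along its ray. Therefore
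\begin{equation}\label{eq:active}
\ip{\x}{\bv(\ba)}\le-\tfrac12\rho\|\x\|\qquad\text{if $\ba\in P_A\x$ is active and }\|\x\|\ge\delta\rho.
\end{equation}
If $\ba\in P_A\x$ is idle, then $\|\x\|\ge\kappa/2$, and~\eqref{eq:angle} gives $\ip{\x}{\bv(\ba)}\le-\frac12\nu\|\x\|$. With $\theta\coloneqq\nu\kappa/4$ we obtain
\begin{equation}\label{eq:idle}
\|\x+\bv(\ba)\|^2\le\|\x\|^2-\theta\qquad\text{if $\ba\in P_A\x$ is idle}.
\end{equation}

\begin{table}[htb]
\centering\small
\begin{tabular}{lcclc}
\hline
active point & ray & $\bt(\ba)\approx$ & $\y'=\y+\bt(\ba)$ satisfies & next ray\\
\hline
test, type 1 & $(0,1)$ & $(2,-1)$ & $y_1'\ge1$ & $(1,1)$, $(1,0)$\\
update, $i(q)=1$ & $(1,1)$ & $(1,-2)$ & $y_1'-y_2'\ge1$ & $(1,0)$\\
test, type 2 & $(1,0)$ & $(-5,-2)$ & $y_2'\le-1$ & $(-1,-1)$\\
update, $i(q)=2$, $q^\pm\ne0$ & $(-1,-1)$ & $(2,5)$ & $y_2'-y_1'\ge1$ & $(0,1)$\\
start & $(-1,-1)$ & $(0,3)$ & $y_2'-y_1'\ge1$ & $(0,1)$\\
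update, $q^\pm=0$ & $(-1,-1)$ & $(-1,2)$ & $y_2'-y_1'\ge1$, $y_1'\le-\frac12$ & none\\
\hline
\end{tabular}
\medskip
\caption{The active points. The last two columns assume $\|\y\|,\|\y'\|\le50$ and are used in Step~7.}\label{tab}
\end{table}

\subsubsection*{Step 3: the projection onto $B$}
We claim that
\begin{equation}\label{eq:partner}
P_B(2\ba-\x)=\{\ba+\bv(\ba)\}\qquad\text{if }\|\x\|\le1-\varepsilon/4\text{ and }\ba\in P_A\x.
\end{equation}
Let $\ba'\in A\setminus\{\ba\}$, and let $\bar\ba''$ be the mirror image of $\bar\ba'$ in the line $\R\bar\ba$. This is also a vertex. Since $\ba\in P_A\x$, we have $\|\x-\bar\ba\|\le\|\x-\bar\ba''\|+4\rho$, and hence $\ip{\x}{\bar\ba''-\bar\ba}\le8\rho$. The identity $2\bar\ba-\bar\ba'-\bar\ba''=\|\bar\ba-\bar\ba'\|^2\,\bar\ba$ now gives
\[
\ip{\x}{\bar\ba-\bar\ba'}\le\|\x\|\,\|\bar\ba-\bar\ba'\|^2+8\rho.
\]
Consequently,
\[
\|(2\bar\ba-\x)-\bar\ba'\|^2-\|(2\bar\ba-\x)-\bar\ba\|^2
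=2\|\bar\ba-\bar\ba'\|^2-2\ip{\x}{\bar\ba-\bar\ba'}\ge\frac{\varepsilon\gamma^2}{4}-16\rho.
\]
Replace $2\bar\ba-\x$ by $2\ba-\x$, and the two subtracted vertices by the corresponding points of $B$. This changes the left hand side by at most $200\rho$, so it stays positive. This proves~\eqref{eq:partner}.

Farther from the origin~\eqref{eq:partner} may fail, and we use the estimate
\begin{equation}\label{eq:decay}
\|\x^+\|^2\le\|\x\|^2-\theta\qquad\text{if }\|\x\|\ge40\rho\text{ and }\x^+\in T_{A,B}\,\x\setminus\{\x\}.
\end{equation}
To prove it, write $\x^+=\x+\bb-\ba$ and put $\bb'\coloneqq\ba+\bv(\ba)$. If $\bb=\bb'$, then $\ba$ is idle or active. The idle case is~\eqref{eq:idle}. In the active case~\eqref{eq:active} gives $\|\x^+\|^2-\|\x\|^2\le-\rho\|\x\|+36\rho^2\le-4\rho^2\le-\theta$. Otherwise $\bb=\ba'+\bv(\ba')$ with $\ba'\ne\ba$. Then $\ip{\x}{\bv(\ba)}\le0$ and~\eqref{eq:b} yield
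\begin{align*}
\|\x^+\|^2-\|\x\|^2&\le4\ip{\ba}{\bb-\bb'}+\|\bb'\|^2-\|\bb\|^2+\|\bb-\ba\|^2\\
&\le-\|\bar\ba-\bar\ba'\|^2+200\rho\le-\gamma^2/4\le-\theta.
\end{align*}

\subsubsection*{Step 4: idle points lead to the start}
Suppose that a step from $\x$, with $\|\x\|\le1-\varepsilon/4$, uses an idle point $\ba$. Then $\x^+=\x+\bv(\ba)$. We claim that if $\ba'\in P_A\x^+$ is not idle, then $\ba'=\ba_*$ and $\|\x^+\|<\delta\rho$.

If not, \eqref{eq:angle} applies both to $\ba$ and to $\ba'$. Since $\|\x\|\ge\kappa/2$, we have $\angle(\x,\x^+)\le\gamma$. So $\varphi\coloneqq\angle(\ba,\ba')$ lies in $[\gamma/2,5\gamma]$. All non-idle points this close to $\ba$ belong to one marked direction and lie on one side of $\ba$. Thus $\ba^\perp$ points away from $\ba'$, and
\[
\ip{\ba^\perp-\ba}{\ba'-\ba}\le1-\cos\varphi-\sin\varphi+2\kappa<0.
\]
It follows that $\|\x^+-\ba'\|^2-\|\x^+-\ba\|^2>\|\x-\ba'\|^2-\|\x-\ba\|^2\ge0$, contradicting $\ba'\in P_A\x^+$.

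By~\eqref{eq:idle}, consecutive idle steps decrease the norm and are finite in number. So the solution eventually uses $\ba_*$ at a point of norm less than $\delta\rho$. It then arrives at a point
\begin{equation}\label{eq:start}
\rho(\bc_1+\delta\br)\qquad\text{with }\|\br\|_\infty\le1.
\end{equation}

\subsubsection*{Step 5: solutions follow initialized runs}
Represent the configuration $(q,\br)$ by the point $\rho(\bc_q+\delta\br)$. Comparing a test point with its mirror image in the nearby axis shows that
\begin{equation}\label{eq:sign}
\pm x_i\ge0\qquad\text{if $\ba\in P_A\x$ is a test point with }\bt(\ba)=\bt_i^\pm.
\end{equation}
Let $\|\br\|_\infty\le R$ and $q\ne0$. By~\eqref{eq:angle} and the choice of $\delta$, a step from $\rho(\bc_q+\delta\br)$ uses a test point of type $i(q)$. By~\eqref{eq:partner} and~\eqref{eq:sign}, it leads to $\rho(\bd_q^\pm+\delta\br)$, with a sign such that $\pm r_{i(q)}\ge0$. For the same reason, the next step uses an update point of $(q,\pm)$. It leads to the point representing $(q^\pm,\br+\xi(q)\e_{i(q)})$. If instead $q=0$, then $\p$ is the only nearest point, and the solution is constant from then on.

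In view of Proposition~\ref{prop:machine}(i), every solution from~\eqref{eq:start} therefore follows an initialized run, with two steps per move. It becomes constant if the run stops. Otherwise $\p$ is never a nearest point.

\subsubsection*{Step 6: proof of (ii)}
Let $0<\|\x_0\|\le1-\varepsilon/4$, and let $\x_0$ make an angle greater than $2\eta$ with every marked direction. There are at most $2\pi/\mu$ marked directions, so this excludes at most a fraction $\varepsilon/2+4\eta/\mu\le\varepsilon$ of the disc. By~\eqref{eq:angle}, each point of $P_A\x_0$ is idle, or it is $\ba_*$ and $\|\x_0\|<\delta\rho$. By Step~4, every solution reaches a point~\eqref{eq:start}, and $\p$ is not a nearest point on the way. Step~5 and Proposition~\ref{prop:machine}(ii) give the assertion.

\subsubsection*{Step 7: proof of (i)}
Suppose that $\M$ halts and that some solution does not converge. Delete its zero steps. By~\eqref{eq:decay} it enters the disc of radius $40\rho$. By~\eqref{eq:partner} and~\eqref{eq:decay} it then stays in the disc of radius $46\rho$. Discard the earlier part. No remaining step uses $\p$, since that would be a zero step. No remaining step uses an idle point either: Steps~4 and~5 and Proposition~\ref{prop:machine}(iii) would make the solution eventually constant. So all steps use active points. We shall extract an infinite run of $\cP$.

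Write the iterates as $\rho\y$. Each $\y$ is within $1/20$ of the ray of the point that it uses. This gives the fourth column of Table~\ref{tab}. Applied to the next iterate, it also gives the fifth column, which lists the possible rays of the next active point. We read off three facts. Update points with $q^\pm=0$ are never used. Some update point or the start point is used. Each such use, with target $\bc_q$ say, is followed by the use of a test point of type $i(q)$.

Consider such a step from $\y$ to $\y'$, and put $\w\coloneqq\y'-\bc_q$. Let $\ell$ be the line spanned by the marked direction of the point used at $\y$. By the definition of $\bt(\ba)$, the vector $\w-\y$ is within $\eta$ of $\ell$. Since $\y$ is within $100\eta$ of $\ell$, the vector $\w$ is within $101\eta$ of $\ell$. Since a test point is used at $\y'$, the vector $\w$ is also within $100\eta$ of the axis that contains $\bc_q$. These two lines meet at an angle of more than $40^\circ$. Hence
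\begin{equation}\label{eq:sync}
\|\w\|\le400\eta.
\end{equation}
The next iterate is $\bd_q^\pm+\w$, where $\pm w_{i(q)}\ge0$ by~\eqref{eq:sign}. By~\eqref{eq:sync} it is within angle $200\eta$ of $\bd_q^\pm$. As $\mu\ge1000\eta$, the active point used there is an update point of $(q,\pm)$. This leads to
\[
\bc_{q^\pm}+\w+\delta\,\xi(q)\,\e_{i(q)}.
\]
So the pair $(q,\w/\delta)$ has made a move of $\cP$. The last step again used an update point, so~\eqref{eq:sync} holds afresh and the argument repeats. We obtain an infinite run, contrary to Proposition~\ref{prop:machine}(iii).
\end{proof}

\begin{corollary}\label{cor:field}
Let $\K$ be a real number field and $d\ge2$. Global convergence of the Douglas--Rachford iteration for two finite subsets of $\K^d$ is decidable if and only if $\K=\Q$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:rational} with Theorems~\ref{thm:minsky} and~\ref{thm:main}. For $d>2$, place the sets in $\R^2\times\{0\}$. The other coordinates are then constant along solutions and do not affect the projections.
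\end{proof}

\begin{corollary}\label{cor:lyap}
Let $\K\ne\Q$ be a real number field. For finite sets $A,B\subset\K^2$ with exactly one common point, no algorithm performs any of the following tasks:
\begin{enumerate}
\item[(i)] approximating the success rate within a fixed error smaller than $1/2$;
\item[(ii)] assigning to each pair a number that, whenever the iteration is globally convergent, bounds the time of the first zero step of the solutions from $\x_0=0$;
\item[(iii)] deciding whether a Lyapunov function in the sense of Definition~\ref{def:notions} exists.
\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:cor}.

\section{Perspectives and Open Problems}\label{sec:open}

Corollary~\ref{cor:field} leaves the case $d=1$ open for irrational coordinates. There the operator is, up to ties, an interval translation map~\cite{BK95}. Our program needs two registers, because it moves its working data out of one register in order to inspect the small digits of that register.

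The sets in Theorem~\ref{thm:main} are very large and finely tuned, and the theorem says nothing about typical configurations. It would be interesting to know whether some algorithm decides global convergence for almost every pair of sets with a prescribed number of common points. The least cardinality for which the problem is undecidable, if there is one, is also unknown.

The theorem limits what can be expected from approximation by finite sets. If $A$ and $B$ both equal the unit circle, every step from the unit disc is a zero step. Arbitrarily close finite sets with a common point can have success rate $1$ or nearly $0$, and no algorithm tells which. Which additional structure of a discretization preserves the success rate?

Finally, our construction needs exact translations in two independent directions. It does not apply to a polygon and a line in the plane, another case raised in~\cite{GR17}. We do not know whether global convergence is decidable in that setting.

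\section{Conclusions}\label{sec:concl}

For two finite sets in dimension at least two, global convergence of the Douglas--Rachford iteration is decidable over the rationals and undecidable over every other real number field. In the plane, undecidability persists under the promise that there is a single feasible point, which is found either from every initial condition or from only a small part of the unit disc. Every computable sufficient condition for global convergence over such a field must therefore miss some globally convergent instances.

\appendix

\section{Proof of Proposition~\ref{prop:machine}}\label{app:machine}

We write one flow chart whose increments are symbols. The values of the symbols depend on a parameter $m$, which gives machines $\cP_m$ with the same states. For large $m$, each round of $\cP_m$ will run $m$ instructions of $\M$ and simulate one move of $\cP_{m+1}$. A state with equal successors is a plain addition, and a state with zero increment is a plain sign test. We describe the flow chart in these terms.

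\subsubsection*{The Constants}
There is an algebraic integer $\lambda\in\K$ with $0<\lambda<1/7$ all of whose conjugates have modulus at most $1/\lambda$. If $\K$ is quadratic, take a small positive unit. If $\K$ has degree at least three, consider the combinations of an integral basis with coefficients in $\{0,\dots,n\}$. By the pigeonhole principle, two of them have a positive difference of size $O(n^{-2})$. The conjugates of this difference are $O(n)$, so it will do for large $n$.

Let $g$ be the degree of $\lambda$. Let $C$ be the integer matrix with $\lambda^{j+1}=\sum_kC_{jk}\lambda^k$, where the indices run over $0,\dots,g-1$. Denote the entries of $C^m$ by $u_{jk}(m)$. The eigenvalues of $C$ are the conjugates of $\lambda$, and they are distinct. So there is an integer $L\ge1$ with
\begin{equation}\label{eq:powers}
\lambda^{m+j}=\sum_ku_{jk}(m)\lambda^k,\qquad|u_{jk}(m)|\le L\lambda^{-m}.
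\end{equation}
Put $J\coloneqq\max\{7,g,\max_j\sum_k|C_{jk}|\}$, and fix a positive integer $s$ such that
\begin{equation}\label{eq:s}
64JL\lambda^{s-1}\le1.
\end{equation}
We use two kinds of symbols:
\[
\text{\emph{large}:}\quad1,\ H,\ 7^m,\ u_{jk}(m);\qquad\qquad\text{\emph{small}:}\quad\tau_k(m)\coloneqq\lambda^{m+s+k}.
\]
Here $H$ is a power of $3$ that does not depend on $m$. Its value will be fixed after the flow chart has been written. We abbreviate $z_m\coloneqq\tau_0(m)$. Each increment will be zero, a symbol, or the negative of a symbol. There are finitely many pairs consisting of a type and such an increment. We number them $1,2,\dots$ once and for all, and call these numbers \emph{operation codes}.

\subsubsection*{Counters}
Write
\[
r_i=4n_i+f_i,\qquad n_i\in\Z,\quad f_i\in[-2,2[.
\]
The integers $n_1,n_2$ are the working counters of $\cP_m$. The remainders $f_1,f_2$ will hold the registers of $\cP_{m+1}$, scaled by $z_m$.

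A register is compared with an integer by subtracting the integer, testing the sign, and adding the integer back. To \emph{read} counter $i$, compare $r_i$ with $3,1,-1,-3$ in turn, until the first outcome ``$\ge$''. If this occurs at $3$, report ``positive''. If it occurs at $-1$, report ``zero''. If it never occurs, report ``negative''. In the other two cases go to the stop state. However ties are resolved, readings have three properties:
\begin{itemize}
\item any report is the true sign of $n_i$;
\item the report ``zero'' implies $|f_i|\le1$;
\item if $|f_i|<1$, the reading does not stop the machine.
\end{itemize}

A \emph{transfer} from counter $j$ to the other counter $j'$, with integer factor $u$, is the following loop. Read counter $j$, and exit if it is zero. Otherwise let $\sigma=\pm1$ be its sign, subtract $4\sigma$ from $r_j$, add $4\sigma u$ to $r_{j'}$, and repeat. The factor is $1$ unless stated otherwise. A transfer may also \emph{carry} a signed small symbol $\tau$ to a register $i$, which means that $\sigma\tau$ is added to $r_i$ in each pass. Since $|\tau|\le1/2$, each pass lowers $|r_j|$ by at least $1$. So a transfer ends from every configuration.

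When $n_2=0$ and $n_1\ge1$, we regard the exponents of finitely many primes in $n_1$ as \emph{virtual counters}, as in~\cite{Min67}. Two transfers multiply $n_1$ by a prime, by $H$ or by $7^m$. To test and decrease the exponent of a prime $\pi$, empty counter $1$ while counting modulo $\pi$ in the state, and increase counter $2$ once per full count. A negative reading stops the machine here. If the remainder is zero, transfer back. Otherwise transfer back with factor $\pi$ and restore the remainder.

These operations leave $f_1,f_2$ unchanged, and on completion they have certified that $|f_1|,|f_2|\le1$. The counters never exceed the larger of the initial and final values of $n_1$. Before each operation we read both counters, and stop unless $n_2=0$ and $n_1\ge1$. Thus, from an arbitrary configuration, the machine stops or begins to execute the virtual instructions faithfully. In particular, a mortal counter machine implemented in this way ends from every configuration.

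\subsubsection*{Additions on a Smaller Scale}
Suppose that $n_2=0$ and $1\le n_1\le H$. Let $u$ be a large symbol and $\tau$ a signed small symbol. The \emph{product} of $u$ and $\tau$ in register $i$ is the following routine.
\begin{itemize}
\item Add $4u$ to $r_1$. Transfer counter $1$ to counter $2$, carrying $\tau$ to register $i$. Transfer back.
\item Subtract $4u$ from $r_1$. Transfer counter $1$ to counter $2$, carrying $-\tau$ to register $i$. Transfer back.
\end{itemize}
As long as $f_i$ stays in $]-2,2[$, this restores both counters and adds $(n_1+u)\tau-n_1\tau=u\tau$ to $f_i$. During the routine the counters have modulus at most $|u|+H$, and $f_i$ moves by at most $(|u|+H)|\tau|$ from its initial value.

For every symbol, we now express $z_m$ times its value at $m+1$ as a sum of products. For a large symbol, at most $J$ products with $\tau=\pm z_m$ suffice, because $7^{m+1}=7\cdot7^m$ and $C^{m+1}=CC^m$. For a small symbol, \eqref{eq:powers} gives
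\begin{equation}\label{eq:blocks}
z_m\tau_j(m+1)=\sum_lu_{jl}(s+1)\,\lambda^{2m+s+l},\qquad
\lambda^{2m+s+l}=\sum_ku_{lk}(m)\,\tau_k(m).
\end{equation}
We call the $g$ products in the second sum a \emph{block}, and execute them consecutively. The first sum consists of at most $J'\coloneqq\max_j\sum_l|u_{jl}(s+1)|$ signed blocks. In all cases the list of products, written in symbols, depends neither on $m$ nor on the value of $H$.

Assume that
\begin{equation}\label{eq:m0}
H\,7^m\le\lambda^{-m}\qquad\text{and}\qquad J'\lambda^{2m}\le\tfrac14.
\end{equation}
Then $|u|+H\le2L\lambda^{-m}$ for every large symbol, so each product moves $f_i$ by at most $2L\lambda^s$. Each completed block moves it by at most $\lambda^{2m}$. Throughout the whole addition, $f_i$ therefore moves by at most
\begin{equation}\label{eq:drift}
2JL\lambda^s+J'\lambda^{2m}\le\tfrac12.
\end{equation}
If $|f_i|\le1$ at the outset, then by induction over the passes $f_i$ stays in $]-2,2[$, and the routine has the stated effect.

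\subsubsection*{The Flow Chart}
Let $\pi_0<\pi_1<\cdots$ be the primes, and let $[E]_k$ be the exponent of $\pi_k$ in the positive integer $E$. This is a primitive recursive function of $(E,k)$. Write $H=3^E$, and let $q$ denote the exponent of $2$ in $n_1$.

A \emph{look-up} clears the auxiliary virtual counters and multiplies $n_1$ by $H$, which places $E$ in the virtual counter of $3$. It then computes $[E]_{3q}$, $[E]_{3q+1}$ or $[E]_{3q+2}$ by a mortal counter machine from Lemma~\ref{lem:loop}, keeping $q$. After the result has been used, it clears the auxiliary counters again. The text of this routine does not depend on $E$.

The flow chart is as follows. State $1$ is the first state of part~(0).
\begin{enumerate}
\item[(0)] For $i=1,2$, subtract $z_m$ from $r_i$ as long as its sign test gives $+$, and then add $z_m$ as long as the test gives $-$. Then add $8$ to $r_1$.
\item[(1)] Stop unless $n_2=0$ and $1\le n_1\le H$. The last inequality is checked by subtracting $4H$, reading, and adding $4H$.
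\item[(2)] Clear the virtual counters of $3,5,7$, and multiply $n_1$ by $7^m$. Run $\M$ on the counters of $3$ and $5$, decreasing the counter of $7$ before each instruction. Stop if $\M$ halts. When the counter of $7$ is exhausted, clear those of $3$ and $5$.
\item[(3)] Look up $[E]_{3q}$. Stop unless it is an operation code. Remember its type $i$ and its increment in the state.
\item[(4)] Test the sign of $f_i$ and remember the outcome. For $i=2$, test $r_2$. For $i=1$, transfer counter $1$ to counter $2$, test $r_1$, and transfer back.
\item[(5)] Add to $f_i$ the value of the increment at $m+1$, multiplied by $z_m$, using the products above.
\item[(6)] Replace $q$ by $[E]_{3q+1}$ if the outcome was $+$, and by $[E]_{3q+2}$ if it was $-$. Go to~(1).
\end{enumerate}
This finite flow chart depends only on $\M$ and $\lambda$. Number its states $0,\dots,N$, and let $o(q)$ be the operation code of state $q$. We now fix
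\[
E\coloneqq\prod_{q=1}^N\pi_{3q}^{\,o(q)}\,\pi_{3q+1}^{\,q^+}\,\pi_{3q+2}^{\,q^-},\qquad H\coloneqq3^E.
\]
Then $2^N\le H$, and $[E]_{3q}$ is an operation code exactly when $1\le q\le N$.

The counter values in a look-up started with $1\le n_1\le H$ do not depend on $m$. Their maximum can be computed by running the finitely many cases. Since $7\lambda<1$, we can compute $m_0$ such that for all $m\ge m_0$, condition~\eqref{eq:m0} holds and this maximum is at most $\lambda^{-m}$. From now on $m\ge m_0$.

\subsubsection*{One Round}
A \emph{round} is an execution of parts (1)--(6). On arrival at~(1) with $n_2=0$ and $n_1\ge1$, define the \emph{decoded configuration} to be
\[
\big(q,\ (f_1,f_2)/z_m\big).
\]
Suppose that a round is completed. Then the check in~(1) was passed. Part~(2) shows that $\M$ does not halt within $m$ instructions, and it certifies $|f_1|,|f_2|\le1$. The net effect of (2) and (3) on $n_1$ is at most to remove odd prime factors, so $1\le n_1\le H$ still holds in (4) and~(5). Part~(3) has found the operation of state $q$, and part~(4) has produced a sign with $\pm f_i\ge0$. By~\eqref{eq:drift}, part~(5) has its intended effect. Hence
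\begin{equation}\label{eq:round}
\text{a completed round changes the decoded configuration by a move of $\cP_{m+1}$.}
\end{equation}
If $n_1$ is a power of $2$ before the round, it is so afterwards.

\subsubsection*{Establishing (iii)}
Each of the parts (0)--(6) is left after finitely many moves, from every configuration. For~(0) this follows from $z_m>0$. The other parts are finite combinations of additions, readings, transfers and mortal counter machines; the one in~(2) is mortal because of the counter of $7$. So an infinite run of $\cP_m$ completes infinitely many consecutive rounds. It follows that $\M$ does not halt within $m$ instructions, and by~\eqref{eq:round} that $\cP_{m+1}$ has an infinite run. By induction on $m$, if $\cP_{m_0}$ has an infinite run, then $\M$ does not halt.

\subsubsection*{Establishing (i) and (ii)}
Put $R_m\coloneqq16L\lambda^{-m}$. We show that every finite initialized run of $\cP_m$ satisfies $\|\br\|_\infty\le R_m$, and that it avoids the stop state if $\M$ does not halt. The proof is by induction on the length of the run, simultaneously for all $m\ge m_0$.

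During part~(0) we have $\|\br\|_\infty\le9$. This part ends with $n_1=2$, $n_2=0$ and $f_1,f_2\in[0,z_m]$. By~\eqref{eq:round}, the decoded configurations at the successive arrivals at~(1) form an initialized run of $\cP_{m+1}$. That run is shorter than the given one. By the induction hypothesis and~\eqref{eq:s}, at each arrival
\[
n_1=2^q\le H,\qquad n_2=0,\qquad|f_i|\le z_mR_{m+1}=16L\lambda^{s-1}\le\tfrac14.
\]
Consider the round that follows, complete or not. By~\eqref{eq:drift} we have $|f_i|\le3/4$ at every reading, so no reading stops the machine. In part~(2) the counters are at most $H\,7^m$, because each multiplication by $3$ or $5$ follows a division by $7$. By the choice of $m_0$, the counters have modulus at most $2L\lambda^{-m}$ throughout the round. Allowing for the temporary shifts in readings, we get $\|\br\|_\infty\le8L\lambda^{-m}+5\le R_m$.

The round can stop only in part~(2), if $\M$ halts, or in part~(3), if $q=0$. If $\M$ does not halt, the induction hypothesis excludes the second possibility as well. This completes the induction. The proposition holds with $\cP\coloneqq\cP_{m_0}$ and $R\coloneqq R_{m_0}$.\qed

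\section{Proof of Corollary~\ref{cor:lyap}}\label{app:cor}

We show that an algorithm for any of the three tasks, applied to the sets of Theorem~\ref{thm:main}, would decide whether $\M$ halts.

For~(i), let $\beta<1/2$ be the error and take $\varepsilon<1-2\beta$. The output is at least $1-\beta$ exactly when $\M$ halts.

For~(ii), compute one solution from $\x_0=0$ up to the proposed bound. If $\M$ halts, a zero step occurs. If $\M$ does not halt, none occurs, since the first step leads to~\eqref{eq:start}.

For~(iii), there is no Lyapunov function if $\M$ does not halt. Suppose that $\M$ halts. The set
\[
G\coloneqq\{(\x,\y)\colon\|\x\|\le1,\ \y\in T_{A,B}\,\x\setminus\{\x\}\}
\]
is compact, being a finite union of compact sets indexed by the pairs $\ba\ne\bb$. There is an integer $n$ such that no $n$ pairs $(\x_j,\y_j)\in G$ satisfy $\|\y_{j-1}-\x_j\|\le1/n$ for all $2\le j\le n$. Otherwise a diagonal argument would produce a solution with no zero step. Define
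\[
V_0(\x)\coloneqq\sup\Big\{k-n^2\sum_{j=1}^k\|\y_{j-1}-\x_j\|\colon k\in\Z_+,\ \y_0=\x,\ (\x_j,\y_j)\in G\text{ for }1\le j\le k\Big\}.
\]
Cut a sequence of pairs at the gaps larger than $1/n$. Each piece has fewer than $n$ pairs, and each cut costs more than $n$. Hence $0\le V_0\le n$. As a supremum of $n^2$-Lipschitz functions, $V_0$ is continuous. Prepending a pair shows that $V_0(\x)\ge V_0(\y)+1$ for $(\x,\y)\in G$.

Let $W(\x)\coloneqq\max\{\|\x\|^2-\frac14,0\}$. By~\eqref{eq:partner} and~\eqref{eq:decay}, no step increases $W$, and every non-zero step from a point with $\|\x\|>1$ decreases it by at least $\theta$. Therefore $V\coloneqq V_0+(n+1)W/\theta$ satisfies~\eqref{eq:lyap}.\qed

\begin{thebibliography}{99}

\bibitem{ABT16} F.~J. Arag\'on Artacho, J.~M. Borwein, and M.~K. Tam. Global behavior of the Douglas--Rachford method for a nonconvex feasibility problem. \emph{J. Global Optim.}, 65:309--327, 2016.

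\bibitem{BD17} H.~H. Bauschke and M.~N. Dao. On the finite convergence of the Douglas--Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. \emph{SIAM J. Optim.}, 27:507--537, 2017.

\bibitem{BDL19} H.~H. Bauschke, M.~N. Dao, and S.~B. Lindstrom. The Douglas--Rachford algorithm for a hyperplane and a doubleton. arXiv:1804.08880, 2018.

\bibitem{BN14} H.~H. Bauschke and D.~Noll. On the local convergence of the Douglas--Rachford algorithm. \emph{Arch. Math.}, 102:589--600, 2014.

\bibitem{Ben15} J.~Benoist. The Douglas--Rachford algorithm for the case of the sphere and the line. \emph{J. Global Optim.}, 63:363--380, 2015.

\bibitem{BL70} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.

\bibitem{BBKPT01} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.}, 255:687--696, 2001.

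\bibitem{BK95} M.~Boshernitzan and I.~Kornfeld. Interval translation mappings. \emph{Ergodic Theory Dynam. Systems}, 15:821--832, 1995.

\bibitem{Buz01} J.~Buzzi. Piecewise isometries have zero topological entropy. \emph{Ergodic Theory Dynam. Systems}, 21:1371--1377, 2001.

\bibitem{DT19} M.~N. Dao and M.~K. Tam. A Lyapunov-type approach to convergence of the Douglas--Rachford algorithm. arXiv:1706.04846, 2017.

\bibitem{DR56} J.~Douglas and H.~H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. \emph{Trans. Amer. Math. Soc.}, 82:421--439, 1956.

\bibitem{DRS12} B.~Durand, A.~Romashchenko, and A.~Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.}, 78:731--764, 2012.

\bibitem{ERT07} V.~Elser, I.~Rankenburg, and P.~Thibault. Searching with iterated maps. \emph{Proc. Natl. Acad. Sci. USA}, 104:418--423, 2007.

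\bibitem{Gac01} P.~G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.}, 103:45--267, 2001.

\bibitem{GR17} O.~Giladi and B.~S. R\"uffer. A Lyapunov function construction for a non-convex Douglas--Rachford iteration. arXiv:1708.08697, 2017.

\bibitem{HL13} R.~Hesse and D.~R. Luke. Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems. \emph{SIAM J. Optim.}, 23:2397--2419, 2013.

\bibitem{Hoo66} P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic}, 31:219--234, 1966.

\bibitem{LM79} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{MR67} A.~R. Meyer and D.~M. Ritchie. The complexity of loop programs. In \emph{Proc. 22nd ACM National Conference}, pages 465--469, 1967.

\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

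\bibitem{Moo90} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64:2354--2357, 1990.

\bibitem{Pha16} H.~M. Phan. Linear convergence of the Douglas--Rachford method for two closed sets. \emph{Optimization}, 65:369--385, 2016.

\end{thebibliography}

\end{document}
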